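# Lensless Imaging from a Histogram: Rank-one Projections with Unknown Speckle Illuminations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-pixel imaging through a fiber with $Q$ cores, each measurement is a rank-one projection of an interferometric matrix. We ask what can be recovered when the core phases are uniformly random, renewed at every measurement and never recorded. The only datum is then the distribution of the detector reading. For Gaussian fields, this distribution depends on just the $Q$ eigenvalues of the matrix. We prove that for phase-only fields it determines the whole matrix, up to permutation, rephasing and transposition, under an explicit condition that holds almost everywhere. We then find the exact imaging threshold. For every core arrangement with distinct visibilities and almost every pixel lattice, almost every $K$-sparse image is determined, up to translation and point reflection, if and only if $K\le (Q-1)^2$. Known illuminations would only raise this threshold to $Q(Q-1)$. The proof rests on congruences modulo $p^2$ between the moments of the reading.

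## I. Introduction

A multicore fiber (MCF) can serve as an endoscope with no optics at its tip. The light leaving its $Q$ cores forms a speckle on the sample, and one detector integrates the fluorescence. Leblanc *et al.* [1] showed that the reading equals $\alpha^*H\alpha$. The *sketching vector* $\alpha$ lists the fields of the cores, and the *interferometric matrix* $H$ lists Fourier coefficients of the sample. They derived recovery guarantees for known random sketching vectors with entries of modulus one.

Knowing $\alpha$ is a demanding requirement. Bending the fiber adds a phase to each core, and the experiment of [1] keeps the fiber straight. Consider the opposite extreme, in which unknown phases change between any two measurements. The readings are then independent draws of one real random variable, and only their histogram carries information. *Does this histogram determine the image?*

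The Gaussian model of speckle suggests that it does not, because unitary invariance erases everything except the spectrum of $H$. We show that the unit modulus used in [1] changes the answer.

### A. Related works

The MCF schemes of [1], [2] calibrate or prerecord their illuminations. Methods that tolerate unknown speckles keep some other spatial information. They use a camera [3], [4], known translations of the illumination [5], or a second speckle correlated with the first [6]. The recent analysis of unknown phase distortions in [7] also has vector-valued observations. Closure imaging [8] tolerates unknown antenna phases, but knows which antennas produced each datum. We know of no earlier uniqueness theorem for an image given only the law of one detector reading under unknown speckles.

This law is the density of states of a classical XY model, a correspondence used in another setting in [9]. Analogous inverse questions have been studied for periodic Schrödinger operators [10] and quantum spin systems [11]. The moments of the law form the *classical period* of a Laurent polynomial [12]. In general, that period does not determine the polynomial [13].

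Our key congruence is of the Gessel–Lucas type [14], and we derive it by the Frobenius expansion used in [15]. Congruences at infinitely many primes were used to prove statements over $\mathbb C$ in [16]. The idea of recovering an object from low-rank tensors attached to its deformations comes from Torelli theorems such as [17].

### B. Contributions

**Matrix identifiability.** If the numbers $H_{jl}H_{lk}/H_{jk}$ are linearly independent over $\mathbb Q$, the law of the reading determines $H$ up to its evident symmetries (Prop. 1). Nothing is assumed about the competing matrix. The condition already holds for almost every sample made of two point sources (Prop. 2).

**Exact sparsity threshold.** Almost every $K$-sparse image is identifiable when $K\le(Q-1)^2$, and almost none is when $K>(Q-1)^2$ (Prop. 3).

**Estimation from photon counts.** Finitely many moments suffice, and $M$ Poisson counts give an error of order $M^{-1/2}$ (Cor. 1). The constant is not quantified, and we do not claim an efficient algorithm.

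**Notations and conventions.** Throughout, $Q\ge3$. An *arc* is a pair $e=(j,k)$ of distinct elements of $[Q]=\{1,\dots,Q\}$. The set of arcs is $E$, and $E_0=E\cup\{0\}$ has $n=Q(Q-1)+1$ elements. For a vector $d$ with $Q$ nonzero entries, we write $d^{(j,k)}=d_k/d_j$ and $d^0=1$. A *triple* $\tau=(j,l,k)$ has three distinct indices, and its base is the arc $e(\tau)=(j,k)$. "Almost every" refers to Lebesgue measure.

## II. MCF imaging with unknown illuminations

### A. Sensing model description

Let $\mathbf p_1,\dots,\mathbf p_Q\in\mathbb R^2$ be the core positions, divided by the wavelength and the imaging depth. The *visibilities* are $\nu_{jk}=\mathbf p_j-\mathbf p_k$ and $\nu_0=0$. For a real sample $f$, with the vignetting absorbed in it, put

$$h_e(f)=\int e^{-2\pi i\,\nu_e^\top x}f(x)\,dx,\qquad e\in E_0 .$$

The interferometric matrix $H=\mathcal I[f]$ of [1] is Hermitian, with $H_{jk}=h_{jk}(f)$ and $H_{jj}=h_0(f)$. When $|\alpha_q|=1$ for all $q$, the noiseless reading is

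$$\bar y=\alpha^*H\alpha=\operatorname{tr}H+\sum_{e\in E}H_e\,\alpha^e. \tag{1}$$

We take the $\alpha_q$ independent and uniform on the unit circle, and denote the law of (1) by $\mu_H$. If a modulator draws fresh uniform phases for each measurement, this model is exact under any independent drift of the core phases, however fast.

### B. Unavoidable ambiguities

A *relabeling* is a permutation $\sigma$ of $E_0$ that fixes $0$ and acts as $(j,k)\mapsto(\pi j,\pi k)$ or as $(j,k)\mapsto(\pi k,\pi j)$, for a permutation $\pi$ of $[Q]$. The relabeling $(j,k)\mapsto(k,j)$ is the *reversal*.

We write $H\simeq H'$ if $\operatorname{tr}H=\operatorname{tr}H'$ and

$$H'_{\sigma e}=d^eH_e\qquad(e\in E) \tag{2}$$

for a relabeling $\sigma$ and a vector $d$ with entries of modulus one. By (1), this implies $\mu_H=\mu_{H'}$. The diagonal of an interferometric matrix is constant, so its trace determines it.

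Translating $f$ rephases $\mathcal I[f]$, and reflecting $f$ through the origin transposes it. The images $x\mapsto f(\pm x+x_0)$ therefore share one law. We call them the *copies* of $f$.

## III. Interferometric matrix reconstruction

For a triple $\tau=(j,l,k)$, set

$$\rho_\tau(H)=\frac{H_{jl}H_{lk}}{H_{jk}} .$$

This number is invariant under rephasing, and its argument is the closure phase of the three cores. We call $H$ *nonresonant* if its off-diagonal entries are nonzero and the $Q(Q-1)(Q-2)$ numbers $\rho_\tau(H)$ are linearly independent over $\mathbb Q$.

**Proposition 1 (The law determines the matrix).** *Let $H,H'$ be $Q\times Q$ Hermitian matrices, with $H$ nonresonant. Then $\mu_H=\mu_{H'}$ if and only if $H\simeq H'$.*

The proof is in Appendix A. Its starting point is that, modulo $p^2$, the moment of order $rp+1$ involves the *derivatives* of the moment of order $r$. Letting the prime $p$ vary, we turn equality of the moments into a rational linear map between perturbations of $H$ and of $H'$. A second use of the congruence forces this map to be a multiple of a relabeling.

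Some hypothesis is needed. If the nonzero entries of $H$ form a tree, the phase differences along its edges are independent. A path and a star with the same edge weights then have the same law.

Matrices of sparse samples fill only a null set of Hermitian matrices. The next result, proved in Appendix B, shows that Prop. 1 still applies to them.

**Proposition 2 (Nonresonance is typical).** *Almost every Hermitian matrix is nonresonant. If the $n$ visibilities are distinct and $K\ge2$, then $\mathcal I[\sum_{i=1}^Ka_i\delta_{x_i}]$ is nonresonant for almost all $(a_i,x_i)_{i\le K}\in(\mathbb R\times\mathbb R^2)^K$.*

## IV. Image reconstruction

It remains to remove the relabeling and the $Q-1$ free phases in (2).

### A. Working assumptions

**Assumption 1 (Distinct visibilities).** The $n$ vectors $\nu_e$, $e\in E_0$, are distinct.

**Assumption 2 (Sparse pixel images).** An image is a function $f:\mathbb Z^2\to\mathbb R$ with at most $K$ nonzero values. Pixel $x$ is located at $Bx$, for a known $B\in\mathbb R^{2\times2}$. Thus

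$$h(f)=\Phi f,\qquad \Phi_{e,x}=\exp(-2\pi i\,\nu_e^\top Bx).$$

**Assumption 3 (Generic pixel lattice).** The matrix $B$ lies outside the null set of Lemma 5, which depends only on the core arrangement.

### B. Rationale and limitations of the assumptions

Assumption 1 is reported in [1] for its Fermat spiral arrangement. We need no restricted isometry hypothesis. The support is unknown and may be any set of pixels.

Assumption 3 replaces the requirement of [1] that the visibilities lie on the frequency grid. Since $\Phi$ depends only on the points $B^\top\mathbf p_q$, Fubini's theorem also gives the results below for a fixed square grid and almost every arrangement. Exactly on-grid arrangements are covered by Props. 1 and 2, but we do not claim Prop. 3 for them.

### C. Reconstruction analysis

The following result is proved in Appendix C.

**Proposition 3 (Exact threshold).** *Under Assumptions 1–3, let $S\subset\mathbb Z^2$ have $K\ge1$ elements. For almost every $f\in\mathbb R^S$:*

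1. *If $K\le(Q-1)^2$, every $K$-sparse image with the same law as $f$ is a copy of $f$.*
2. *If $K>(Q-1)^2$, some image supported in $S$ has the same law as $f$ and is not a copy of it. If $K\ge(Q-1)^2+2$, there are such images arbitrarily close to $f$.*

By the last statement, a nonnegativity prior could raise the threshold by at most one.

Two comparisons put this threshold in context. With known sketching vectors one can recover $h(f)$, which consists of $n$ real numbers [1, App. A]. All minors of $\Phi$ are nonzero by Lemma 5. Different supports of size $K$ thus span different subspaces exactly when $K<n$, and the threshold is $Q(Q-1)$.

With unknown standard complex Gaussian sketching vectors, the law depends only on $(\operatorname{tr}H^r)_{r\le Q}$. If $K>Q$, this polynomial map has a fiber of positive dimension through almost every $f\in\mathbb R^S$, by the constant rank theorem.

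| Sketching vectors | Largest identifiable $K$ | $Q=110$, as in [1] |
|---|---|---|
| Known | $Q(Q-1)$ | 11,990 |
| Unknown, phase-only | $(Q-1)^2$ | 11,881 |
| Unknown, Gaussian | at most $Q$ | at most 110 |

### D. Estimation from photon counts

Fix a finite field of view $\mathcal G\subset\mathbb Z^2$, and let $\Sigma_K$ be the set of $K$-sparse images supported in it. Let $\mathcal M(f)=(\mathbb E\,\bar y^{\,r})_{r=1}^{r_0}$. Given an estimate $\widehat{\mathcal M}$ of this vector, choose

$$\tilde f\in\arg\min_{v\in\Sigma_K}\|\mathcal M(v)-\widehat{\mathcal M}\| .$$

**Corollary 1 (Stability).** *There is an $r_0$, depending only on $Q$, with the following property. Under Assumptions 1–3, let $S\subset\mathcal G$ have $K\le(Q-1)^2$ elements. For almost every $f\in\mathbb R^S$ there are $C,\epsilon_0>0$ such that $\tilde f$ is within $C\epsilon$ of a copy of $f$ whenever $\|\widehat{\mathcal M}-\mathcal M(f)\|\le\epsilon\le\epsilon_0$.*

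The proof is in Appendix D. For $f\ge0$, suppose that we observe Poisson counts $y_1,\dots,y_M$ with intensities $\bar y_1,\dots,\bar y_M$. The averages

$$\widehat{\mathcal M}_r=\frac1M\sum_{m=1}^My_m(y_m-1)\cdots(y_m-r+1)$$

are unbiased and have variance $O(1/M)$. The error is therefore $O(M^{-1/2})$ in probability, at any fixed photon flux.

## V. Conclusion and Perspectives

The law of a single detector reading generically retains $(Q-1)^2+1$ of the $Q(Q-1)+1$ real parameters of the interferometric matrix. Sparsity recovers the others, up to the position and orientation of the image, exactly when $K\le(Q-1)^2$.

The cost of this recovery remains open. Any set of moments that identifies $K$ amplitudes has at least $K$ members, so we expect the constant in Cor. 1 to grow quickly with $K$. We also do not know whether Prop. 1 holds for every matrix with nonzero off-diagonal entries.

## Appendix A: Proof of Proposition 1

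Introduce indeterminates $X_e$, $e\in E$, and $z_1,\dots,z_Q$. Let CT denote the constant term in $z$, and put

$$L=\sum_{e\in E}X_ez^e,\qquad m_r=\operatorname{CT}(L^r)\in\mathbb Z[X].$$

Then $m_r(H)$ is the $r$-th centered moment of $\mu_H$. For $v\in\mathbb Q^E$, define

$$\theta_e=X_e\frac{\partial}{\partial X_e},\qquad \theta_v=\sum_ev_e\theta_e,\qquad g_e=\sum_{\tau:\,e(\tau)=e}\rho_\tau(X).$$

### A. Two arithmetic lemmas

**Lemma 1 (Moment congruence).** *For every prime $p$ and every $r\ge1$, the polynomial $m_{rp+1}$ is divisible by $p$, and*

$$\frac{m_{rp+1}}p\equiv r\,m_{r-1}^{\,p}\,\frac{m_{p+1}}p+\sum_{e\in E}(\theta_em_r)^p\,g_e\pmod{p\,\mathbb Z[X]}. \tag{3}$$

Each term of the sum is a polynomial divisible by $X_e$, because $X_e$ divides $\theta_em_r$.

*Proof.* Write $L^p=L_p+pG$, where $L_p=\sum_e(X_ez^e)^p$ and $G$ has integer coefficients. No exponent vector of $L$ is divisible by $p$, so $\operatorname{CT}(LL_p^r)=0$. In particular $m_{p+1}=p\operatorname{CT}(LG)$. Modulo $p^2$,

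$$L^{rp+1}\equiv LL_p^r+rL_p^{r-1}(L^{p+1}-LL_p),$$

and therefore $m_{rp+1}\equiv r\operatorname{CT}(L_p^{r-1}L^{p+1})$.

Only exponent vectors of $L^{p+1}$ divisible by $p$ contribute. They have sum zero and $\ell_1$-norm at most $2p+2<4p$. They thus correspond to the monomials $1$ and $(z^e)^p$. The coefficient of $1$ is $m_{p+1}$.

For $e=(j,k)$, a contribution to $(z^e)^p$ is a multiset of $p+1$ arcs that carries a flow $p$ from $j$ to $k$. It splits into $p$ paths and some cycles, and every cycle has at least two arcs. So it consists of $p-1$ copies of $e$ and one path $j\to l\to k$. The coefficient is hence $(p+1)p\,X_e^pg_e$.

Finally, modulo $p$ we have $\operatorname{CT}(L_p^{r-1})\equiv m_{r-1}^p$ and

$$r\operatorname{CT}\big(L_p^{r-1}(X_ez^e)^p\big)=(\theta_em_r)(X^p)\equiv(\theta_em_r)^p ,$$

where $X^p$ is the entrywise power. Substituting gives (3). ∎

**Lemma 2 (Separating $p$-th powers).** *Let $R\subset\mathbb C$ be a finitely generated ring, and let $a_i,b_i\in R$ be finitely many elements. Suppose that $\sum_ia_i^pb_i\in pR$ for every prime $p$. Then $\sum_i\psi(b_i)a_i=0$ for every $\mathbb Q$-linear map $\psi:\mathbb C\to\mathbb Q$.*

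*Proof.* Among the $b_i$, choose a basis $\omega_1,\dots,\omega_s$ of their $\overline{\mathbb Q}$-span. Write $b_i=\sum_jc_{ij}\omega_j$, with all $c_{ij}$ in a Galois number field $\mathbb K$.

Consider the field generated by $R$ and $\overline{\mathbb Q}$. The partial derivatives along a transcendence basis extend to commuting derivations of this field, with constant field $\overline{\mathbb Q}$. Elements that are linearly independent over the constants have a nonzero generalized Wronskian [18, Ch. II, §1]. That is, there are compositions $\Delta_1,\dots,\Delta_s$ of these derivations, possibly empty, with $W=\det(\Delta_l\omega_j)\ne0$.

Choose a finitely generated ring $R_1\supset R$ that contains $1/W$ and the derivatives of the generators of $R$ up to the orders of the $\Delta_l$. Let it also contain $\mathcal O_{\mathbb K}[1/N]$, where $N$ is a common denominator of the $c_{ij}$.

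Apply $\Delta_l$ to the hypothesis. Every term in which $a_i^p$ is differentiated lies in $pR_1$, so $\sum_j(\sum_ia_i^pc_{ij})\Delta_l\omega_j\in pR_1$. Inverting the Wronskian matrix gives

$$\sum_ia_i^pc_{ij}\in pR_1\qquad\text{for all }j\text{ and }p. \tag{4}$$

Fix $j$ and $\gamma\in\operatorname{Gal}(\mathbb K/\mathbb Q)$. We claim that $t=\sum_ia_i\gamma(c_{ij})$ vanishes. Otherwise, adjoin $1/t$ to $R_1$. By Chebotarev's theorem [19, VII.13.4], infinitely many prime ideals $\mathfrak p$ of $\mathcal O_{\mathbb K}$ have Frobenius element $\gamma^{-1}$. For those lying over a prime $p\nmid N$, we have $\gamma(c_{ij})^p\equiv c_{ij}$ modulo $\mathfrak p$. Then (4) gives $t^p\in\mathfrak pR_1$, so $1\in\mathfrak pR_1$.

By the Nullstellensatz, there is an $\mathcal O_{\mathbb K}$-algebra homomorphism from $R_1$ to $\overline{\mathbb Z}[1/N']$ for some integer $N'\ge1$. There, $\mathfrak p$ generates a proper ideal unless it divides $N'$. This contradiction proves the claim.

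Every $\mathbb Q$-linear form on $\mathbb K$ is a $\mathbb K$-linear combination of the automorphisms $\gamma$. Applying this to $c\mapsto\psi(c\,\omega_j)$ gives $\sum_ia_i\psi(c_{ij}\omega_j)=0$. Now sum over $j$. ∎

### B. Matching the perturbations of two matrices

Let $\Gamma\subset\mathbb Q^E$ consist of the vectors $(c_k-c_j)_{(j,k)}$, and let $V=\mathbb Q^E/\Gamma$. Since $m_r$ is invariant under rephasing, $\theta_vm_r$ depends only on the class of $v$ in $V$.

Write $[e]\in V$ for the class of the unit vector at $e$. These classes are pairwise linearly independent, because a nonzero element of $\Gamma$ has at least $2(Q-1)\ge4$ nonzero entries. For $\tau=(j,l,k)$, define

$$\beta_\tau(v)=v_{jl}+v_{lk}-v_{jk},\qquad T_\tau v=\beta_\tau(v)\,[e(\tau)] .$$

Note that $\theta_v\rho_\tau=\beta_\tau(v)\rho_\tau$. Moreover,

$$\beta_\tau(v)=0\ \text{ for all }\tau\iff v\in\Gamma. \tag{5}$$

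Indeed, the triples $(j,l,k)$ and $(l,j,k)$ give $v_{jl}=-v_{lj}$, and one can then take $c_1=0$ and $c_k=v_{1k}$. This argument works in any abelian group.

Suppose now that $\mu_H=\mu_{H'}$. Write $\rho_\tau=\rho_\tau(H)$ and $\rho'_\tau=\rho_\tau(H')$, with the convention $\rho'_\tau=0$ if $H'_{e(\tau)}=0$. Define the rational subspace

$$\mathcal R=\{(v,v')\in V\times V:\ \theta_vm_r(H)=\theta_{v'}m_r(H')\text{ for all }r\}.$$

For a $\mathbb Q$-linear map $\psi:\mathbb C\to\mathbb Q$, put

$$u_\psi=\sum_\tau\psi(\rho_\tau)[e(\tau)],\qquad N_\psi=\sum_\tau\psi(\rho_\tau)T_\tau ,$$

and define $u'_\psi,N'_\psi$ from the $\rho'_\tau$ in the same way.

**Lemma 3 (Transfer).** *We have $(u_\psi,u'_\psi)\in\mathcal R$. If $(v,v')\in\mathcal R$, then $(N_\psi v,N'_\psi v')\in\mathcal R$.*

*Proof.* Let $R$ be generated by the entries of $H,H'$ and by the $\rho_\tau,\rho'_\tau$. Fix $r$, evaluate (3) at $H$ and at $H'$, and subtract. The moments cancel, leaving

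$$\sum_\tau\big(\theta_{e(\tau)}m_r(H)\big)^p\rho_\tau-\sum_\tau\big(\theta_{e(\tau)}m_r(H')\big)^p\rho'_\tau\in pR \tag{6}$$

for every $p$. Our convention is consistent with this, since the $e$-th term of (3) vanishes when $X_e=0$. Lemma 2 gives the first assertion.

For the second, rescale $v,v'$ by a common factor so that they have integer representatives. Apply $\theta_v$ to (3) before evaluating at $H$, and $\theta_{v'}$ before evaluating at $H'$. Derivatives of $p$-th powers vanish modulo $p$. The terms involving $m_{rp+1}$ and $m_{p+1}$ cancel, because $(v,v')\in\mathcal R$. We obtain (6) with $\rho_\tau,\rho'_\tau$ replaced by $\beta_\tau(v)\rho_\tau,\beta_\tau(v')\rho'_\tau$. Apply Lemma 2 again. ∎

### C. Rigidity of the triangle operators

**Lemma 4.** *The operators $T_\tau$ are linearly independent. Suppose that $A\in GL(V)$ and that every $AT_\tau A^{-1}$ lies in their span. Then there are a scalar $c$ and a relabeling $\sigma$ with $A[e]=c[\sigma e]$ for all $e$.*

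*Proof.* We identify a linear form $\ell$ on $V$ with its coefficients $\ell_e=\ell([e])$. Let $\mathcal F_{jk}$ be the span of the $Q-2$ independent forms $\beta_{jlk}$. Its elements are supported on arcs that leave $j$ or enter $k$. Hence elements of $\mathcal F_{jk}$ and $\mathcal F_{kj}$ have disjoint supports.

An operator in the span has the form $Tv=\sum_eb_e(v)[e]$, with $b_e\in\mathcal F_e$. The form $v\mapsto v_{jk}+v_{kj}$ is well defined on $V$, and composing it with $T$ gives $b_{jk}+b_{kj}$. So $T=0$ forces every $b_e=0$, which proves independence.

*Rank-one operators.* Suppose that $Tv=\ell(v)w$ and $\operatorname{tr}T\ne0$. Each $b_{jk}+b_{kj}$ is then a multiple of $\ell$. Let $\mathbf 1$ be the all-ones vector. From $\operatorname{tr}T_\tau=-1$ and $\beta_\tau(\mathbf 1)=1$ we get $\operatorname{tr}T=-\sum_eb_e(\mathbf 1)$. Thus $\ell(\mathbf 1)\neq0$.

Take a pair $\{j,k\}$ with $b_{jk}+b_{kj}\ne0$, and write $\ell=\sum_l(x_l\beta_{jlk}+y_l\beta_{klj})$. The symmetric array $s_{ab}=\ell_{ab}+\ell_{ba}$ satisfies

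$$s_{jl}=s_{kl}=x_l+y_l\quad(l\ne j,k),\qquad s_{jk}=-\sum_l(x_l+y_l)=-\ell(\mathbf 1)\ne0,$$

and its other entries vanish. So $j$ and $k$ are exactly the indices whose row in $s$ is nonzero and sums to zero. The pair $\{j,k\}$ is therefore determined by $\ell$, and

$$Tv=b_{jk}(v)[(j,k)]+b_{kj}(v)[(k,j)].$$

If both forms were nonzero, $T$ would have rank two. Hence $Tv=b(v)[e]$ for a single arc $e$, with $b\in\mathcal F_e$.

*The permutation.* Apply this to $AT_\tau A^{-1}$, which has rank one and trace $-1$. We obtain a permutation $\sigma$ of $E$ and nonzero scalars $c_e$ with

$$A[e]=c_e[\sigma e],\qquad \beta_\tau\circ A^{-1}\in\mathcal F_{\sigma e(\tau)} .$$

View the arcs as the off-diagonal cells of a matrix. Two distinct cells $e,e'$ share a row or a column if and only if some element of $\mathcal F_e$ is nonzero on $[e']$. Thus $\sigma$ is an automorphism of the finite graph defined by this relation. It permutes the maximal cliques, which are the $Q$ rows and the $Q$ columns.

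Row $j$ meets column $k$ exactly when $j\neq k$, and this bipartite graph is connected for $Q\ge3$. After composing with the reversal if necessary, $\sigma$ therefore sends each row $j$ to a row $\pi j$. It sends column $j$, the only column that misses row $j$, to column $\pi j$. So $\sigma$ is a relabeling.

*The scalars.* Relabelings permute the $T_\tau$, so we may assume that $\sigma$ is the identity. The nonzero coefficients of $\beta_{jlk}\circ A^{-1}\in\mathcal F_{jk}$ are $1/c_{jl}$, $1/c_{lk}$ and $-1/c_{jk}$. This form must be a multiple of $\beta_{jlk}$. Hence $c_{jl}=c_{lk}=c_{jk}$ for every triple, and all the $c_e$ are equal. ∎

### D. End of the proof

Let $H$ be nonresonant and $\mu_H=\mu_{H'}$. The traces agree, being the means. For each $\tau$, nonresonance provides a $\psi$ equal to $1$ at $\rho_\tau$ and to $0$ at the other $\rho$'s. For this $\psi$ we have $u_\psi=[e(\tau)]$ and $N_\psi=T_\tau$. By Lemma 3, the first projection $\mathcal R\to V$ is onto.

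The second projection is injective. Indeed, suppose that $(v,0)\in\mathcal R$ with $v\ne0$. By (5), some $\beta_\tau(v)$ is nonzero, and Lemma 3 gives $([e],0)\in\mathcal R$ for $e=e(\tau)$. Then $0=\theta_em_2(H)=2|H_e|^2$, which is false.

Comparing dimensions, $\mathcal R$ is the graph of some $A\in GL(V)$. Lemma 3 gives $AN_\psi A^{-1}=N'_\psi$ for every $\psi$, so Lemma 4 applies. After replacing $H'_e$ by $H'_{\sigma e}$, we may assume that $A$ is scalar.

Then $N_\psi=N'_\psi$. Since the $T_\tau$ are independent, $\psi(\rho_\tau)=\psi(\rho'_\tau)$ for all $\psi$, and so $\rho'_\tau=\rho_\tau\ne0$. The multiplicative form of (5) gives $H'_e/H_e=d^e$, with $d_1=1$. Both matrices are Hermitian, so all $|d_q|=1$. The converse was noted in Sec. II-B. ∎

## Appendix B: Proof of Proposition 2

Fix a nonzero rational vector $(c_\tau)$, and consider the polynomial

$$P_c(X)=\Big(\prod_eX_e\Big)\sum_\tau c_\tau\rho_\tau(X).$$

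There are countably many such vectors, and a nonzero real-analytic function vanishes only on a null set. It thus suffices to show that $P_c$ does not vanish identically on either family.

The $\rho_\tau(X)$ are distinct Laurent monomials, so $P_c\neq0$. The off-diagonal parts of Hermitian matrices are a real form of $\mathbb C^E$, which settles the first claim.

For the second, specialize to $f=\delta_0+b\,\delta_x$. Then $H_e=1+bw_e$, with $w_e=e^{-2\pi i\nu_e^\top x}$. Suppose that $\sum_\tau c_\tau\rho_\tau$ vanishes identically in $(b,x)$. For almost every $x$, the $w_e$ are distinct. Multiply this rational function of $b$ by $1+bw_{jk}$ and set $b=-1/w_{jk}$. This gives

$$0=\sum_lc_{jlk}(1-w_{kl})(1-w_{lj})=\sum_lc_{jlk}(1-w_{kl}-w_{lj}+w_{kj}).$$

Distinct characters of $\mathbb R^2$ are linearly independent. The coefficient of $w_{kl}$ shows that every $c_{jlk}$ is zero, a contradiction. ∎

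## Appendix C: Proof of Proposition 3

Call a subspace $U\subset\mathbb C^{E_0}$ *uniform* if it is the column space of an $n\times K$ matrix whose $K\times K$ minors are all nonzero. Any $K$ or fewer rows are then independent, so for $F\subset E_0$,

$$\dim\{u\in U:\operatorname{supp}u\subset F\}=\max(0,\,|F|-n+K). \tag{7}$$

In particular, each set of $n-K+1$ indices is the exact support of a vector of $U$, unique up to scale.

Let $U_S$ be the complex span of the columns of $\Phi$ indexed by $S$. For a relabeling $\sigma$, let $U_S^\sigma=\{(u_{\sigma e})_e:u\in U_S\}$.

### A. Generic lattices

**Lemma 5.** *Under Assumption 1, almost every $B$ has the following properties.*

*(a) Every square submatrix of $\Phi$ is invertible.*

*(b) Let $|S|=|S'|=K$, with $2\le K\le n-2$. Suppose that $\Lambda U_S=U_{S'}^\sigma$ for an invertible diagonal matrix $\Lambda$. Then $\sigma$ is the identity or the reversal. If it is the identity, $S'$ is a translate of $S$.*

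*(c) For every finite $S$ with $|S|\ge2$, the matrix $\mathcal I[f]$ is nonresonant for almost every $f\in\mathbb R^S$.*

*Proof.* There are countably many conditions, and the minors of $\Phi$ are entire functions of $B\in\mathbb C^{2\times2}$. We test them at $B=\frac{it}{2\pi}\eta\xi^\top$, with $t>0$. Here $\eta\in\mathbb R^2$ makes the numbers $s_e=\eta^\top\nu_e$ distinct, and $\xi\in\mathbb R^2$ separates the pixels concerned. Then $\Phi_{e,x}=\exp(t\,s_e\,\xi^\top x)$.

For strictly increasing real sequences $(s_i)$ and $(y_i)$, we have $\det(e^{ts_iy_j})>0$ [20]. By the rearrangement inequality, this determinant is asymptotic to $\exp(t\sum_is_iy_i)$ as $t\to\infty$. Positivity proves (a).

For (b), take distinct rows $e_1,\dots,e_4$ and a list $I$ of $K-2$ other rows. Let $[ij]$ be the minor on the rows $(I,e_i,e_j)$, and put

$$\chi=\frac{[12]\,[34]}{[13]\,[24]} .$$

This ratio depends only on the column space and is unchanged by $\Lambda$. Fix $(S,S',\sigma)$. Either the hypothesis of (b) holds only on a null set of $B$, which we discard, or all these ratios agree identically in $B$ for $U_S$ and $U^\sigma_{S'}$. Assume the latter.

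At the test points, each minor has the sign of the corresponding Vandermonde determinant. So $\chi$ has the sign of

$$\frac{(s_{e_2}-s_{e_1})(s_{e_4}-s_{e_3})}{(s_{e_3}-s_{e_1})(s_{e_4}-s_{e_2})}.$$

This is negative exactly when $\{s_{e_1},s_{e_4}\}$ separates $s_{e_2}$ from $s_{e_3}$ on the circle $\mathbb R\cup\{\infty\}$. Hence $\sigma$ preserves separation, and therefore adjacency, among the $n$ points $s_e$ of this circle. An $n$-cycle has two automorphisms that fix a given vertex. Those fixing $s_0=0$ are the identity and $s\mapsto-s$, which is the reversal.

Let $\sigma$ be the identity. List $S=\{x_1,\dots,x_K\}$ by increasing $\xi^\top x$, and list $S'$ likewise. Take $K+2$ rows in increasing order of $s_e$. For $1\le r<K$, let $e_1,\dots,e_4$ be those of ranks $r,\dots,r+3$, and let $I$ be the rest. The asymptotics above give

$$t^{-1}\log\chi\longrightarrow-(s_{e_3}-s_{e_2})\,\xi^\top(x_{r+1}-x_r).$$

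Thus $\xi^\top(x_{r+1}-x_r)=\xi^\top(x'_{r+1}-x'_r)$. Varying $\xi$ in a small open set shows that $S'$ is a translate of $S$.

For (c), restrict $f$ to two pixels $x_1,x_2\in S$. The $\rho_\tau$ are translation invariant, and $B(x_2-x_1)$ ranges over $\mathbb R^2$. By Appendix B, $P_c(\mathcal I[f])$ is a nonzero analytic function of $(B,f)$. Fubini's theorem gives (c). ∎

### B. Fixing the phases

The next lemma says that, below the threshold, the phases in (2) cannot depend on the amplitudes of the image. It uses the identity $(Q-1)^2=n-Q$. Passing to leading terms under a valuation is a standard device of tropical geometry.

**Lemma 6.** *Let $\mathbb K\subset\mathbb C$ be algebraically closed. Let $U,U'$ be uniform subspaces defined over $\mathbb K$, of dimension $K$ with $2\le K\le n-Q$. Let $h\in U$ have coordinates $a_1,\dots,a_K$ in a basis defined over $\mathbb K$, and suppose that these are algebraically independent over $\mathbb K$. If $d\in(\mathbb C^*)^Q$, $d_1=1$ and $h'=(d^eh_e)_e\in U'$, then $d\in\mathbb K^Q$.*

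*Proof.* Suppose that $d_q\notin\mathbb K$. The field $\mathbb L$ generated over $\mathbb K$ by the ratios $a_i/a_j$ is the function field of $\mathbb P^{K-1}$. For an irreducible hypersurface $Z$, let $\mathcal O_Z\subset\mathbb L$ be its local ring, a discrete valuation ring.

If $d_q$ were integral over every $\mathcal O_Z$, the coefficients of its minimal polynomial would have no poles. They would be constants, and $d_q$ would lie in $\mathbb K$. So $d_q$ is not integral over some $\mathcal O_Z$.

The integral closure of a subring of a field is the intersection of the valuation rings that contain it [21, Cor. 5.22]. Hence $\mathbb L(d)$ has a valuation $\operatorname{val}$ that is nonnegative on $\mathcal O_Z$ and negative at $d_q$. On $\mathbb L$, it is either trivial or equivalent to the order of vanishing along $Z$. Below, bars denote residues, and transcendence degrees are over $\mathbb K$.

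Divide $h$ and $h'$ by an $a_i$ that does not vanish identically on $Z$. The linear forms $h_e$ are pairwise nonproportional. So $\operatorname{val}(h_e)=0$, except for at most one index $e_*$ where it is positive.

The values $\operatorname{val}(d_j)$ are not all equal, so at least $Q-1\ge2$ arcs have $\operatorname{val}(d^e)<0$. The minimum of $\operatorname{val}(h'_e)$ is therefore negative. Let $F$ be the set where it is attained. Every $e\in F$ has $\operatorname{val}(d^e)<0$. Thus $F$ contains neither $0$ nor two opposite arcs, and $|F|\le(n-1)/2$.

Divide $h'$ by an entry of minimal valuation and take residues. The resulting vector $y$ has support $F$ and satisfies the linear equations of $U'$. Formula (7) holds over any extension of $\mathbb K$. It gives $|F|>n-K\ge Q$, and therefore $K>n-|F|>|F|$. It also shows that the ratios of the nonzero entries of $y$ have transcendence degree at most

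$$|F|-n+K-1\le|F|-Q-1. \tag{8}$$

Fix $e'\in F\setminus\{e_*\}$. For $e\in F\setminus\{e_*\}$, the monomial $d^{e'}/d^e$ has valuation zero, and

$$\overline{h_e/h_{e'}}=(y_e/y_{e'})\;\overline{d^{e'}/d^e}.$$

For $e=e_*$, the left side is zero. The exponent vectors of the monomials in $d_2,\dots,d_Q$ with valuation zero form a lattice of rank at most $Q-2$. Together with (8), this bounds the transcendence degree of the residues $\overline{h_e/h_{e'}}$, $e\in F$, by $|F|-3$.

On the other hand, $|F|<K$, so the forms $h_e$, $e\in F$, extend to homogeneous coordinates on $\mathbb P^{K-1}$. Dividing by $h_{e'}$ gives $K-1$ affine coordinates. Their residues generate $\mathbb L$ or the function field of $Z$, of transcendence degree at least $K-2$. Any $|F|-1$ of them thus have transcendence degree at least $|F|-2$. This is a contradiction. ∎

### C. Uniqueness for $K\le(Q-1)^2$

If $K=1$, the mean determines the only amplitude. Let $K\ge2$, and let $\mathbb K$ be the algebraic closure of the field generated by the entries of $\Phi$. This field is countable. For almost every $f\in\mathbb R^S$, the $K$ values of $f$ are therefore algebraically independent over $\mathbb K$. By Lemma 5(c), we may also assume that $\mathcal I[f]$ is nonresonant.

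Let $f'$ have the same law and be supported in a set $S'$ of size $K$. Prop. 1 gives $h_{\sigma e}(f')=d^eh_e(f)$ for all $e\in E_0$, with $d_1=1$. By Lemma 6, the matrix $\Lambda=\operatorname{diag}(d^e)$ has entries in $\mathbb K$.

The $\mathbb K$-linear equations of $U_{S'}^\sigma$ hold at $\sum_{x\in S}f(x)\Lambda\Phi_{\cdot,x}$. The values $f(x)$ are linearly independent over $\mathbb K$, so these equations hold at each $\Lambda\Phi_{\cdot,x}$. Hence $\Lambda U_S=U^\sigma_{S'}$.

By Lemma 5(b), after reflecting and translating $f'$ we may assume that $\sigma$ is the identity and $S'=S$. We still have $h(f')=\Lambda h(f)$ and $\Lambda U_S=U_S$, for a diagonal $\Lambda$ with $\Lambda_{00}=1$.

By (7), every vector of $U_S$ with $n-K+1$ nonzero entries is an eigenvector of $\Lambda$. So the diagonal of $\Lambda$ is constant on every set of $n-K+1\ge2$ indices, and $\Lambda$ is the identity. Then $h(f')=h(f)$, and $f'=f$. ∎

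### D. Nonuniqueness for $K>(Q-1)^2$

Choose $S_1\subset S$ of size $n-Q+1$. Let $\mathcal W$ be the $n$-dimensional real space of vectors $u$ with $u_0\in\mathbb R$ and $u_{kj}=\overline{u_{jk}}$. The subspace $\mathcal W_1=h(\mathbb R^{S_1})$ has codimension $Q-1$ in it. With $h=h(f)$ and $d=(1,e^{i\phi_2},\dots,e^{i\phi_Q})$, define

$$\Psi:\mathbb T^{Q-1}\to\mathcal W/\mathcal W_1\cong\mathbb R^{Q-1},\qquad \Psi(\phi)=\big((d^e-1)h_e\big)_e .$$

Then $\Psi(0)=0$. The differential at $0$ is invertible exactly when

$$\det\big[\Phi_{S_1}\,\big|\,h^{(2)},\dots,h^{(Q)}\big]\neq0,$$

where $h^{(q)}_{jk}=i(1_{k=q}-1_{j=q})h_{jk}$ and $h^{(q)}_0=0$.

This determinant is a nonzero polynomial in $f$. Indeed, by (7), some complex $f$ supported in $S_1$ has $\operatorname{supp}h=\{0,(1,2),\dots,(1,Q)\}$. Each $h^{(q)}$ is then a nonzero multiple of the unit vector at $(1,q)$. The determinant becomes a nonzero multiple of a minor of $\Phi$.

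So, for almost every $f$, the origin is a nondegenerate zero of $\Psi$. A smooth map from a closed manifold to a Euclidean space of the same dimension takes each regular value an even number of times [22, §4]. Hence $\Psi$ has another zero. This yields a real image $f'$ supported in $S$ with

$$h(f')=(d^eh_e)_e\ne h(f).$$

The two images have the same law. Since $f$ has full support in the finite set $S$, no nontrivial translate of $f$ is supported in $S$. If $f'$ were a reflected copy, we would have $\rho_{jlk}(\mathcal I[f])=\rho_{klj}(\mathcal I[f])$, contrary to nonresonance. So $f'$ is not a copy of $f$.

If $K\ge(Q-1)^2+2$, add one more pixel of $S$ to $S_1$. The corresponding map to $\mathbb R^{Q-2}$ is a submersion at $0$. Its zero set contains a curve through $0$, which gives such images $f'$ arbitrarily close to $f$. ∎

## Appendix D: Proof of Corollary 1

The differences $\mathbb E(\alpha^*H\alpha)^r-\mathbb E(\alpha^*H'\alpha)^r$ are polynomials in $(H,H')$. By Hilbert's basis theorem, the ideal they generate is generated by those with $r\le r_0$, for some $r_0=r_0(Q)\ge2$. The laws have compact support, so equality of the first $r_0$ moments implies equality of the laws.

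The mean is $Qh_0$ and the variance is $\sum_{e\in E}|h_e|^2$. By Lemma 5(a), $\mathcal M$ is therefore proper on $\Sigma_K$. Minimizers exist, and they satisfy $\|\mathcal M(\tilde f)-\mathcal M(f)\|\le2\epsilon$.

By compactness and Prop. 3, $\tilde f$ approaches the finite set of copies of $f$ in $\Sigma_K$ as $\epsilon\to0$. For small $\epsilon$, it has the same support as a nearby copy. Undoing the translation and reflection, we may take $\tilde f\in\mathbb R^S$ close to $f$.

The Jacobian of $\mathcal M$ on $\mathbb R^S$ has rank $K$ almost everywhere. Otherwise its rank would be below $K$ everywhere. The constant rank theorem would then give fibers of positive dimension on an open set, contrary to Prop. 3. Near a point of rank $K$ we have $\|\tilde f-f\|\le C'\|\mathcal M(\tilde f)-\mathcal M(f)\|\le 2C'\epsilon$. ∎
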